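# Accessible Task Trees in Multi-Level Task Grouping: Sharp Thresholds under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level task grouping writes the parameter matrix of $m$ regression tasks as a sum of levels and penalizes, in each level, the Euclidean distances between all pairs of tasks. We ask which group structures such a model can output when the labels may be chosen freely. For unweighted convex penalties whose slopes at zero strictly decrease from level to level, the levels are always nested. For the original linear penalties, only the last level can have more than one group.

We then consider independent Gaussian designs with $n$ samples per task and $d$ features, where $n/d\to\alpha\in(0,1)$ and $\log m=o(d)$. If $\alpha<(9-4\sqrt2)/20\approx0.167$, then with high probability no labels and no regularization parameters produce a level with two non-singleton groups. The constant is sharp for every sufficiently large fixed $m$. Two large groups require $\alpha\ge2/3$, and $K$ large groups of equal size require $\alpha\ge1-3/(2K^2+1)$, which is sharp when $K$ is a power of two. For penalties of unbounded slope, we also find the exact threshold for a balanced binary tree with large leaves. It approaches one exponentially fast in the number of levels.

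## Introduction

Multi-task learning (Caruana 1997) is most useful when no task has enough data to be learned alone. A common remedy is to find groups of tasks that can share their parameters (Jacob, Bach, and Vert 2008). Han and Zhang (2015a) proposed the Multi-Level Task Grouping (MeTaG) model, which seeks several groupings at once. It splits the parameter matrix into a sum of levels and applies a convex fusion penalty to each. A later model adds constraints that make the levels form a tree (Han and Zhang 2015b).

However, recovery guarantees for these models leave a more basic question open: *given the designs, which multi-level groupings are the output for at least one choice of labels?* We call such groupings accessible. An inaccessible grouping is never returned, however strong the signal is.

In this paper, we study this question for MeTaG and for its extensions in which each level applies its own convex function to the unweighted pairwise distances. We first show that the levels form a tree without any constraint, and that in MeTaG itself this tree has at most one nontrivial level. Our main results concern independent Gaussian designs in high dimension, with fewer samples per task than features and subexponentially many tasks. There the ratio $n/d$ limits the shape of the tree. Below $(9-4\sqrt2)/20$, each level has at most one non-singleton group, so the model can only peel individual tasks off a common core. Splitting the tasks into two, four or eight large equal groups requires the ratios $2/3$, $10/11$ and $42/43$, respectively. All of these thresholds are sharp. By contrast, the parameter of a known group of $s$ tasks is determined by noiseless data as soon as $n/d\ge1/s$.

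**Notations:** The $i$th column of a matrix $Z$ is $z_i$, and $\|\cdot\|$ is the Euclidean or operator norm. For a set $U$ of tasks, $\bar z_U$ is the mean of the $z_i$ over $U$, and $D(U)^2$ is the mean of $\|z_i-z_j\|^2$ over distinct $i,j\in U$. "With high probability" (w.h.p.) means with probability tending to one.

## The Multi-Level Fusion Model

Task $i\in\{1,\dots,m\}$ has a design $X_i\in\mathbb R^{n\times d}$ and labels $y_i\in\mathbb R^n$. With $W=\sum_{h=1}^HW_h\in\mathbb R^{d\times m}$, we consider

$$\min_{W_1,\dots,W_H}\ \frac1{mn}\sum_{i=1}^m\|y_i-X_iw_i\|^2+\sum_{h=1}^H\Omega_h(W_h),\qquad \Omega_h(V)=\sum_{i<j}\psi_h(\|v_i-v_j\|).\tag{1}$$

Each $\psi_h$ is convex and continuously differentiable on $[0,\infty)$, with $\psi_h(0)=0$ and $\psi_h'(0)=\lambda_h$, where $\lambda_1>\dots>\lambda_H>0$. MeTaG is the case $\psi_h(t)=\lambda_ht$, with $\lambda_h=\lambda_{h-1}/\phi$ for some $\phi>1$. An example of unbounded slope is $\psi_h(t)=\lambda_ht+t^2$. We write $\Omega(V)=\sum_{i<j}\|v_i-v_j\|$.

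The *groups* of a matrix are the maximal sets of tasks with equal columns, and the groups of level $h$ are those of $W_h$. An *accessible solution* is a tuple $(W_1,\dots,W_H)$ that minimizes (1) for some labels.

## Optimality Conditions

Let $R_i$ be the row space of $X_i$, and let $P_i$ be the orthogonal projection onto it. Call $Z\in\mathbb R^{d\times m}$ *admissible* if $z_i\in R_i$ for all $i$. The negative gradient of the loss is the same for every level. Its $i$th column is $\frac2{mn}X_i^T(y_i-X_iw_i)$, which ranges over $R_i$ as $y_i$ varies. The first-order condition for (1) therefore gives the following.

**Proposition 1** *A tuple $(W_1,\dots,W_H)$ is accessible if and only if some admissible $Z$ lies in $\partial\Omega_h(W_h)$ for all $h$.*

Given $Z$ and a set $U$, let $\rho(U)$ be the smallest value of $\max\|q_{ij}\|$ over vectors $q_{ij}=-q_{ji}$ satisfying

$$z_i-\bar z_U=\sum_{j\in U}q_{ij}\qquad(i\in U).$$

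This is the cohesion parameter of convex clustering (Chiquet, Gutierrez, and Rigaill 2017; Dunlap and Mourrat 2024). It controls the groups of every level.

**Proposition 2** *Let $Z\in\partial\Omega_h(V)$ and $\lambda=\lambda_h$.*

*(a) Every group $C$ of $V$ has $\rho(C)\le\lambda$.*

*(b) Every set $U$ with $\rho(U)<\lambda$ lies inside a group of $V$.*

*(c) Take any $K\ge2$ distinct groups $C_1,\dots,C_K$ of $V$. Put $m_k=|C_k|$, $g_k=\bar z_{C_k}$ and $M=\sum_km_k$. Then*

$$\|g_1-g_2\|\ge\lambda(m_1+m_2),\qquad \sum_km_k\|g_k\|^2\ge\frac{\lambda^2}3\Big(M^3-\sum_km_k^3\Big).\tag{2}$$

All proofs are in the appendix.

## Theoretical Analysis

We begin with a consequence that holds for arbitrary designs.

**Theorem 1** *In every accessible solution, each group of level $h+1$ lies inside a group of level $h$. If $\psi_H$ is linear, then each of the levels $1,\dots,H-1$ has only one group.*

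**Remark 1** The exact minimizers of MeTaG thus have at most one nontrivial level. This does not contradict Theorem 1 of Han and Zhang (2015a). Its restricted eigenvalue constants vanish when $H\ge2$, as one sees by perturbing two levels in opposite directions. Theorem 4 shows that penalties of unbounded slope can give $H$ nontrivial levels.

The remaining results use the following assumption.

**Assumption 1** *The entries of $X_1,\dots,X_m$ are independent $\mathcal N(0,1)$ variables, $d\to\infty$, $n/d\to\alpha\in(0,1)$, and $\log m=o(d)$. The number $H$ and the functions $\psi_h$ are fixed.*

**Theorem 2** *Let Assumption 1 hold, and put $\alpha_*=(9-4\sqrt2)/20$.*

*(a) If $\alpha<\alpha_*$, then w.h.p. every level of every accessible solution has at most one non-singleton group.*

*(b) If $\alpha>\alpha_*$, there is $m_0(\alpha)$ such that, for each fixed $m\ge m_0$, w.h.p. some accessible solution has $\{1,2\}$ and $\{3,4\}$ as groups of level $H$.*

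**Remark 2** Below $\alpha_*$, the non-singleton groups of all levels form a single chain. The obstruction is geometric. The vectors $z_i$ of a group must be close together, but they lie in subspaces that meet at large angles, so their mean is near the origin. By (2), this cannot hold for two groups at once. The event in part (a) involves only the designs, so it also covers any data-dependent choice of $H$ and of the penalties.

Large groups need more samples. Below, $s_0$ does not depend on $d$ or $m$.

**Theorem 3** *Let Assumption 1 hold.*

*(a) If $\alpha<2/3$, there is $s_0$ such that w.h.p. no level of an accessible solution has two groups of size at least $s_0$.*

*(b) If $\alpha>2/3$ and $m\to\infty$, then for each sufficiently large fixed $s$, w.h.p. the largest number of groups of size at least $s$ in a level of an accessible solution is $\Theta(\log m)$.*

*(c) Fix $K\ge2$ and put $\alpha_K=1-3/(2K^2+1)$. If $\alpha<\alpha_K$, there is $s_0$ such that w.h.p. no level of an accessible solution contains $K$ groups of a common size $s\ge s_0$.*

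*(d) If $K$ is a power of two and $\alpha>\alpha_K$, there is $s_0$ with the following property. When $m=Ks$ and $s\ge s_0$, any prescribed partition into $K$ sets of size $s$ is w.h.p. the grouping of level $H$ in an accessible solution.*

Han and Zhang (2015a) read off groups by thresholding distances. For MeTaG, part (c) extends to sufficiently tight approximate groups.

**Corollary 1** *Consider MeTaG under Assumption 1, with $\alpha<\alpha_K$. There are $\varepsilon>0$ and $s_0$ such that the following holds w.h.p. when $m=Ks$ and $s\ge s_0$. In no accessible solution do the columns of $W$ split into $K$ sets of size $s$ with mutual distances at least some $\delta>0$ and diameters at most $\varepsilon\delta$.*

Finally, we determine the cost of depth. A solution *contains a balanced binary tree with leaves of size $s$* if some set of $2^Hs$ tasks is, for every $h$, a union of $2^h$ groups of level $h$, each of size $2^{H-h}s$.

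**Theorem 4** *Let Assumption 1 hold, and put $B=\sum_{h=1}^H(2^{H-h}\lambda_h/\lambda_H)^2$.*

*(a) If $\alpha<2B/(2B+1)$, there is $s_0$ such that w.h.p. no accessible solution contains a balanced binary tree with leaves of size at least $s_0$.*

*(b) If $\alpha>2B/(2B+1)$ and every $\psi_h'$ is unbounded, there is $s_0$ such that, when $m=2^Hs$ and $s\ge s_0$, any prescribed such tree with leaves of size $s$ occurs w.h.p. in an accessible solution.*

**Remark 3** We always have $B\ge(4^H-1)/3$. For the ratio $\phi=1.2$ used by Han and Zhang (2015a), the thresholds for one, two and three levels are about $0.667$, $0.931$ and $0.988$.

**Remark 4** The "only if" part of Proposition 1 holds for every finite convex loss of the predictions $X_iw_i$, by the sum and chain rules for subdifferentials. Theorem 1 and all the impossibility statements therefore hold for such losses, including the logistic and hinge losses.

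## Related Work

Accessibility was studied for the lasso by Sepehri and Harris (2017), and for polyhedral penalties by Schneider and Tardivel (2022) and Graczyk et al. (2023). Proposition 1 is an instance of their row-space criterion, stated for general convex penalties by Everink, Dong, and Andersen (2024). For Euclidean fusion, one partition corresponds to a continuum of subdifferentials, and our impossibility results exclude all of them at once.

For identity designs and one linear level, problem (1) is convex clustering. Chiquet, Gutierrez, and Rigaill (2017) characterized its clusters and proved that they are nested along the regularization path. Nguyen and Mamitsuka (2021) and Dunlap and Mourrat (2024) proved that the cluster centroids are separated. Proposition 2(a), Proposition 2(b) and the first inequality in (2) adapt these ideas, and Theorem 1 is a short consequence of them.

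With different designs, Hand and Joshi (2018) proved recovery by Euclidean fusion when the measurements are balanced and aligned with the directions separating the groups. Li and Li (2026) proved that coordinatewise fusion can pool one large set of tasks under Gaussian designs with $n\ll d$. Both give sufficient conditions. We know of no earlier sharp thresholds, valid for all labels, on the groups or trees that Euclidean fusion can output.

Our probabilistic tools are Gordon's (1988) inequality and standard free probability. The variational formula in the proof of Lemma 1 is of the kind introduced by Lehner (1999).

## Conclusion and Future Work

The levels of model (1) always form a tree. Under independent Gaussian designs, the ratio $n/d$ sharply limits how that tree can branch, whatever the labels are. Our thresholds do not cover a design shared by all tasks, data-dependent pair weights, coordinatewise fusion or additional sparsity penalties. These cases, and the exact threshold when $K$ is not a power of two, are left for future work.

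## Appendix: Proofs

### Deterministic Results

For any vectors $v_i$, $i\in U$, the definition of $\rho$ gives

$$\sum_{i\in U}\langle z_i-\bar z_U,v_i\rangle=\sum_{i<j}\langle q_{ij},v_i-v_j\rangle\le\rho(U)\sum_{i<j}\|v_i-v_j\|,\tag{3}$$

where the pairs range over $U$. For any split of $U$ into nonempty parts $U'$ and $U''$, it follows that

$$D(U)\le|U|\rho(U),\qquad\|\bar z_{U'}-\bar z_{U''}\|\le|U|\rho(U).\tag{4}$$

For the first bound, take $v_i=z_i$, and use $\sum_i\|z_i-\bar z_U\|^2=(|U|-1)D(U)^2/2$ and Cauchy–Schwarz. For the second, take $v_i$ to be a fixed unit vector on $U'$ and zero on $U''$. In the other direction, the choice $q_{ij}=(z_i-z_j)/|U|$ shows that $|U|\rho(U)\le\max_{i,j\in U}\|z_i-z_j\|$.

**Proof of Proposition 2.** The function $\chi(x)=\psi_h(\|x\|)-\lambda\|x\|$ is convex, even and differentiable. Hence

$$z_i=\sum_j\big(\lambda q_{ij}+\nabla\chi(v_i-v_j)\big),$$

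where $q_{ij}=-q_{ji}$ is a subgradient of the norm at $v_i-v_j$. For $i\in U$, write $z_i=\lambda\sum_{j\in U}q_{ij}+f_i$. Then $f_i$ is a subgradient at $v_i$ of the convex function

$$x\mapsto\lambda\sum_{j\notin U}\|x-v_j\|+\sum_j\chi(x-v_j).$$

Therefore $\langle f_i-f_j,v_i-v_j\rangle\ge0$. If $U$ is a union of groups, this function is differentiable at each $v_i$ with $i\in U$, so $f_i$ is constant on each group. Taking $U=C$ proves (a).

For general $U$, the left side of (3) equals

$$\lambda\sum_{i<j}\|v_i-v_j\|+\frac1{|U|}\sum_{i<j}\langle f_i-f_j,v_i-v_j\rangle.$$

If $\rho(U)<\lambda$, then (3) forces all $v_i$ with $i\in U$ to coincide. This proves (b).

For (c), take $U=\bigcup_kC_k$. Let $u_{kl}$ be the unit vector pointing from the column of $C_l$ to that of $C_k$, and put

$$r_k=\sum_{l\ne k}m_lu_{kl}.\tag{5}$$

Then $g_k=\lambda r_k+f^{(k)}$, with $\langle f^{(k)}-f^{(l)},u_{kl}\rangle\ge0$. Applied to two groups, this gives $\langle g_1-g_2,u_{12}\rangle\ge\lambda(m_1+m_2)$. In general,

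$$\sum_km_k\langle r_k,f^{(k)}\rangle=\sum_{k<l}m_km_l\langle u_{kl},f^{(k)}-f^{(l)}\rangle\ge0,$$

so $\sum_km_k\|g_k\|^2\ge\lambda^2\sum_km_k\|r_k\|^2$. The cosines of the angles of a possibly degenerate triangle sum to at least one. Expanding the squares therefore gives

$$\sum_km_k\|r_k\|^2\ge\sum_{k\ne l}m_km_l^2+2\sum_{k<l<p}m_km_lm_p=\frac13\Big(M^3-\sum_km_k^3\Big).\qquad\square$$

**Proof of Theorem 1.** Take $Z$ from Proposition 1. A group $C$ of level $h+1$ has $\rho(C)\le\lambda_{h+1}<\lambda_h$, so Proposition 2(b) applies at level $h$. If $\psi_H$ is linear, then $z_i=\lambda_H\sum_jq_{ij}$ with $\|q_{ij}\|\le1$. The set of all tasks then has $\rho\le\lambda_H$, and Proposition 2(b) applies to it at every earlier level. $\square$

### Random Subspaces

Under Assumption 1, the $R_i$ are independent, uniformly distributed $n$-dimensional subspaces. Besides Gaussian concentration, we use three known results.

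- **Escape inequality** (Gordon 1988). Let $T$ be a compact subset of the unit sphere, and let $\omega(T)=\mathbb E\max_{x\in T}\langle\xi,x\rangle$ for standard Gaussian $\xi$. An $N\times d$ standard Gaussian matrix $Y$ satisfies $\mathbb E\min_{x\in T}\|Yx\|\ge\sqrt N-1-\omega(T)$.
- **Asymptotic freeness** (Voiculescu 1991; Collins and Śniady 2006). For fixed $k$, the normalized trace of each word in $P_1,\dots,P_k$ converges in probability to its value for free projections of trace $\alpha$.
- **Free compression** (Nica and Speicher 2006, Lecture 14). Compress a self-adjoint element with law $\mu$ by a free projection of trace $\alpha$. Its law $\nu$ in the compressed algebra has $R$-transform $R_\nu(z)=R_\mu(\alpha z)$.

For a fixed symmetric $L\in\mathbb R^{k\times k}$, let $A_L$ be the symmetric operator on $R_1\times\dots\times R_k$ whose quadratic form is $\operatorname{tr}(ZLZ^T)$.

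**Lemma 1** *(a) Let $f$ be continuous, and let $Z=f(A_L)\xi$ with $\xi$ standard Gaussian in $R_1\times\dots\times R_k$. Then $Z^TZ/d$ converges in probability to a deterministic matrix $\Gamma$, which is invariant under the permutations preserving $L$.*

*Suppose also that a transitive permutation group preserves $L$, and that the eigenvalues of $L$ are $-1$ (once), $\kappa>0$ ($r$ times) and otherwise $0$, with $r\kappa>1$. Put*

$$\alpha_L=\frac{(\sqrt{r\kappa}-1)^2}{k(\kappa+1)}.$$

*(b) If $\alpha<\alpha_L$, then $A_L$ is positive definite with probability at least $1-e^{-cd}$, for some $c>0$ and all large $d$.*

*(c) If $\alpha>\alpha_L$ and $f(x)=\min(x,0)$, then $\operatorname{tr}(L\Gamma)<0$.*

**Proof.** (a) Let $P=\operatorname{diag}(P_1,\dots,P_k)$ and $\hat A=P(L\otimes I)P$. The entry $\langle z_i,z_j\rangle$ is a Gaussian quadratic form with matrix $Pf(\hat A)(E_{ij}\otimes I)f(\hat A)P$, where $E_{ij}$ is a matrix unit. This matrix has bounded norm, so the form equals its trace up to $O_P(\sqrt d)$. The trace divided by $d$ converges, by asymptotic freeness and uniform polynomial approximation of $f$. The invariance follows from exchangeability of the $P_i$.

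For the other parts, define for $t>1$

$$\beta(t)=\frac tk\operatorname{tr}(L+tI)^{-1}=1+\frac1k\Big(\frac1{t-1}-\frac{r\kappa}{t+\kappa}\Big).$$

Its minimum is $1-\alpha_L$, attained where $t+\kappa=\sqrt{r\kappa}\,(t-1)$. By transitivity, every function of $L$ has constant diagonal.

(b) Fix a small $\delta>0$ and put $\tau=\sqrt{d-n}-1-2\delta\sqrt d$. For independent standard Gaussian vectors $\xi_i\in\mathbb R^d$, define the cones $Q_i=\{x:\langle\xi_i,x\rangle\ge\tau\|x\|\}$. We claim that every compact $T\subset\mathbb R^d$ satisfies

$$\Pr(T\cap R_i\ne\emptyset)\le\Pr(T\cap Q_i\ne\emptyset)+e^{-\delta^2d/2}.\tag{6}$$

This is trivial if $T$ is empty or contains $0$. Otherwise, project $T$ radially onto the sphere, and realize $R_i$ as the kernel of a $(d-n)\times d$ Gaussian matrix. If $\omega(T)\le\tau+\delta\sqrt d$, the escape inequality and concentration bound the left side by $e^{-\delta^2d/2}$. If not, concentration makes the right side at least one.

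Let $\mathcal T=\{Z:\|Z\|_F=1,\ \operatorname{tr}(ZLZ^T)\le0\}$. Apply (6) to one factor at a time, conditioning on the other factors. This gives

$$\Pr\Big(\mathcal T\cap\prod_iR_i\ne\emptyset\Big)\le\Pr\Big(\mathcal T\cap\prod_iQ_i\ne\emptyset\Big)+ke^{-\delta^2d/2}.$$

Suppose that $Z\in\mathcal T\cap\prod_iQ_i$. Let $t$ minimize $\beta$, and let $\Xi=[\xi_1,\dots,\xi_k]$. By Cauchy–Schwarz, every $x\in\mathbb R^k$ satisfies $x_i^2\le(\beta(t)/t)\,x^T(L+tI)x$. Taking $x=Z^T\xi_i$ and summing, we obtain

$$\tau^2\le\sum_i\langle\xi_i,z_i\rangle^2\le\frac{\beta(t)}t\|\Xi\|^2\operatorname{tr}\big(Z(L+tI)Z^T\big)\le(1-\alpha_L)\|\Xi\|^2.$$

Except with probability $e^{-\delta^2d/2}$, we have $\|\Xi\|\le(1+\delta)\sqrt d+\sqrt k$. Since $\alpha<\alpha_L$, these inequalities are incompatible for small $\delta$ and large $d$.

(c) The matrices $P$ and $L\otimes I$ are asymptotically free. To see this, expand the trace of an alternating product of $P-\alpha I$ and traceless polynomials in $L\otimes I$. A traceless polynomial in $L$ has zero diagonal. Thus only words $(P_{i_1}-\alpha I)\cdots(P_{i_p}-\alpha I)$ with distinct neighboring indices occur, and their normalized traces tend to zero.

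The eigenvalue distribution of $A_L$ therefore converges to the free compression $\nu$ of that of $L$. Since $\operatorname{tr}(L\Gamma)=k\alpha\int xf(x)^2\,d\nu(x)$, it suffices to show that $\nu$ has mass on $(-\infty,0)$.

Suppose not. Then $G(x)=\int(x+y)^{-1}d\nu(y)$ is positive and analytic for $x>0$. For large $x$, the identity between the $R$-transforms reads

$$\alpha G(x)=\frac1k\operatorname{tr}\big(L+t(x)I\big)^{-1},\qquad t(x)=x+\frac{1-\alpha}{\alpha G(x)}.$$

As $x$ decreases, it persists by analyticity while $t(x)>1$. The right side diverges as $t\downarrow1$, so $t(x)>1$ for all $x>0$. In particular, $G(x)$ stays bounded as $x\downarrow0$. Hence

$$1-\alpha_L\le\beta(t(x))=\alpha xG(x)+1-\alpha\longrightarrow1-\alpha,$$

contradicting $\alpha>\alpha_L$. $\square$

From now on, let $\gamma=\alpha/(2-2\alpha)$ and $S_C=|C|^{-1}\sum_{i\in C}P_i$.

**Lemma 2** *For every $\varepsilon>0$ there is $s_0$ with the following properties.*

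*(a) W.h.p., every set $C$ with $|C|\ge s_0$ satisfies $\|S_C-\alpha I\|\le\varepsilon$, and satisfies $\|\bar z_C\|^2\le(\gamma+\varepsilon)D(C)^2$ for every admissible $Z$.*

*(b) Take nonrandom $\lambda>0$, disjoint sets $C_k$ of size at least $s_0$, and vectors $g_k$ with $\|g_k\|^2\le(\gamma-\varepsilon)\lambda^2|C_k|^2$. W.h.p., some admissible $Z$ satisfies $\bar z_{C_k}=g_k$ and $\|z_i-z_j\|<\lambda|C_k|$ for all $k$ and all $i,j\in C_k$.*

**Proof.** For $1/k<\theta<1$, take $L=(\theta I-\mathbf 1\mathbf 1^T/k)/(1-\theta)$. Then

$$\alpha_L=\big(\sqrt{(k-1)\theta}-\sqrt{1-\theta}\big)^2/k.$$

If $\alpha<\alpha_L$, Lemma 1(b) and a union bound show that w.h.p. $\|\bar z_C\|^2\le\frac\theta k\sum_{i\in C}\|z_i\|^2$ for all $k$-sets $C$ and all admissible $Z$. Rearranging this, and separately substituting $z_i=P_ix$, gives

$$\|\bar z_C\|^2\le\frac{\theta(k-1)}{2k(1-\theta)}D(C)^2,\qquad S_C\preceq\theta I.\tag{7}$$

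By averaging over $k$-subsets and convexity, (7) holds whenever $|C|\ge k$. Since $\alpha_L\to\theta$ as $k\to\infty$, we may take $\theta$ arbitrarily close to $\alpha$. The same argument for the spaces $R_i^\perp$ bounds $S_C$ from below. This proves (a).

For (b), put $z_i=P_iS_{C_k}^{-1}g_k$ for $i\in C_k$. These vectors have mean $g_k$. For a fixed unit vector $u$ and $i\ne j$, the quantities $\|P_iu\|^2$ and $\langle P_iu,P_ju\rangle$ concentrate at $\alpha$ and $\alpha^2$, with exponentially small failure probability. Use a union bound over pairs, together with (a) at a tolerance $\varepsilon'\ll\varepsilon$. This gives

$$\|z_i-z_j\|^2\le\Big(\frac{2\alpha(1-\alpha)}{\alpha^2}+O(\varepsilon')\Big)\|g_k\|^2=\Big(\frac1\gamma+O(\varepsilon')\Big)\|g_k\|^2<\lambda^2|C_k|^2.\qquad\square$$

The next lemma transfers constructions for the linear penalty to every model (1).

**Lemma 3** *Let $Z\in\lambda_H\partial\Omega(V)$ be admissible. There is an accessible solution whose level $H$ has among its groups every group $C$ of $V$ with $\rho(C)<\lambda_H$.*

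**Proof.** If $\psi_H$ is linear, use $(0,\dots,0,V)$, noting that $Z\in\partial\Omega_h(0)$ for $h<H$.

Otherwise, choose $\eta>1$ so close to one that $\eta\lambda_H<\sup\psi_H'$, that $\eta\lambda_H<\lambda_h$ for $h<H$, and that $\eta\rho(C)<\lambda_H$ for the groups in question. The function $\Omega_H-\langle\eta Z,\cdot\rangle$ is at least $\Omega_H-\eta\lambda_H\Omega$. It is invariant under common translations of the columns and coercive modulo them, so it has a minimizer $V'$. The matrix $\eta Z$ certifies that $(0,\dots,0,V')$ is accessible.

By Proposition 2, $C$ lies in a group $C'$ of $V'$, and $\eta\rho(C')\le\lambda_H$. Proposition 2(b), applied to the penalty $\lambda_H\Omega$, places $C'$ inside a group of $V$. Hence $C'=C$. $\square$

### Proof of Theorem 2

Let $L$ be the matrix of the quadratic form

$$2\|z_1-z_2\|^2+2\|z_3-z_4\|^2-\tfrac14\|z_1+z_2-z_3-z_4\|^2.\tag{8}$$

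Its eigenvalues are $-1,4,4,0$, so $\alpha_L=(\sqrt8-1)^2/20=\alpha_*$.

**Part (a).** By Lemma 1(b) and a union bound, w.h.p. (8) is positive definite on the row spaces of every four distinct tasks. For $k=3$ and $\theta=3/4$, the threshold for (7) is $(7-2\sqrt6)/12\approx0.175$, which exceeds $\alpha_*$. So w.h.p. we also have $\|\bar z_C\|\le D(C)$ for every admissible $Z$ whenever $|C|\ge3$.

Suppose that a level with slope $\lambda$ has distinct groups $C$ and $C'$ of sizes $2\le s\le s'$. Take $Z$ from Proposition 1. Let $u$ be the direction of $\bar z_C-\bar z_{C'}$, and put

$$x=\frac{\langle\bar z_C,u\rangle}{\lambda s},\qquad x'=-\frac{\langle\bar z_{C'},u\rangle}{\lambda s'}.$$

By (2), $sx+s'x'\ge s+s'$. By (4) and Proposition 2(a), $D(C)\le\lambda s$ and $D(C')\le\lambda s'$.

Divide the columns in $C$ by $\lambda s$ and those in $C'$ by $\lambda s'$. They remain in their row spaces and are not all zero. Average (8) over a pair from $C$ and a pair from $C'$. Jensen's inequality gives

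$$\Big\|\frac{\bar z_C}{\lambda s}-\frac{\bar z_{C'}}{\lambda s'}\Big\|^2<4,$$

so $x+x'<2$. If $s'>s$, then $s'\ge3$ and hence $x'\le1$. In either case,

$$sx+s'x'=s(x+x')+(s'-s)x'<s+s',$$

a contradiction.

**Part (b).** We construct four columns of $Z$, and then use the other tasks to extend them to a subgradient.

*The first four tasks.* Apply Lemma 1(a) and (c) to (8). After division by $\sqrt d$, the two pair differences have the same limiting norm, by symmetry. The limiting norm of $z_1+z_2-z_3-z_4$ is more than four times as large. After rescaling, w.h.p. we have $z_c\in R_c$ for $c\le4$ with

$$\|z_1-z_2\|<2,\quad\|z_3-z_4\|<2,\quad\|z_1+z_2-z_3-z_4\|>8,\quad\|z_c\|\le b_0,$$

where $b_0$ depends only on $\alpha$. Both pairs thus have $\rho<1$, while (4) gives $\rho(\{1,2,3,4\})>1$.

*The other tasks.* Let $O=\{5,\dots,m\}$, $p=|O|$ and $b=b_0+1$. Take $p$ so large that $\alpha p\ge4+80b$ and that w.h.p. $S_O\succeq(\alpha/2)I$.

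On $\prod_{i\in O}R_i$, consider the operator with quadratic form $\|\sum_ia_i\|^2$. Its nonzero eigenvalues are those of $pS_O$, so they exceed one. Hence $f(x)=\max(1-x,0)$ gives the projection onto its kernel, which has dimension $pn-d$. Lemma 1(a), after rescaling, provides $a_i\in R_i$ with $\sum_ia_i=0$ whose Gram matrix tends to $\frac p{p-1}(I-\mathbf 1\mathbf 1^T/p)$. In particular, $\|a_i\|\to1$ and all distances $\|a_i-a_j\|$ have the same limit.

*The extension.* We minimize

$$F(V)=\Omega(V)-\sum_{c\le4}\langle z_c,v_c\rangle\quad\text{subject to}\quad P_iv_i=a_i\ \ (i\in O).$$

The matrix $V^0=[0,0,0,0,a_5,\dots,a_m]$ is feasible. For feasible $V$, with pairs ranging over $O$,

$$\sum_{i<j}\langle a_i-a_j,v_i-v_j\rangle=p\sum_i\|a_i\|^2=\sum_{i<j}\|a_i-a_j\|^2.$$

Dividing by $\max\|a_i-a_j\|$ gives $\sum_{i<j}\|v_i-v_j\|\ge\sum_{i<j}\|a_i-a_j\|-o(1)$, uniformly in $V$. Also $\|v_i-v_c\|\ge\|a_i-P_iv_c\|$. Therefore

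$$F(V)-F(V^0)\ge\sum_{c\le4}J(v_c)-o(1),\qquad J(x)=\sum_{i\in O}\big(\|a_i-P_ix\|-\|a_i\|\big)-b_0\|x\|.\tag{9}$$

Let $\hat a_i=a_i/\|a_i\|$ and $\|x\|\le1/2$. Split $a_i-P_ix$, whose norm is at most $2$, into its components along and orthogonal to $\hat a_i$. This gives

$$\|a_i-P_ix\|\ge\|a_i\|-\langle\hat a_i,x\rangle+\tfrac14\big(\|P_ix\|^2-\langle\hat a_i,x\rangle^2\big).$$

W.h.p. $\|\sum_i\hat a_i\|\le1$ and $\sum_i\hat a_i\hat a_i^T\preceq2I$. Summing over $i$, we get

$$J(x)\ge\frac{\alpha p-4}8\|x\|^2-b\|x\|.$$

So $J\ge-b/2$ on this ball, and $J\ge2b$ on its boundary. Since $J(0)=0$ and $J$ is convex along rays, $J(x)\ge4b\|x\|$ outside the ball.

By (9), the first four columns are bounded on each feasible sublevel set of $F$. Then $\Omega(V)$, and hence $V$, is bounded there too, so a minimizer $V$ exists. If some $\|v_c\|\ge1/2$, then (9) gives $F(V)-F(V^0)\ge b/2-o(1)>0$, which is impossible. Thus $\|v_c\|<1/2<\|a_i\|\le\|v_i\|$ for $c\le4$ and $i\in O$. None of the first four tasks shares a group with a task in $O$.

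The optimality condition gives $Z\in\partial\Omega(V)$ with the prescribed first four columns and with $z_i\in R_i$ for $i\in O$. By Proposition 2, both pairs are fused, but $\{1,2,3,4\}$ is not a group. So the two pairs are groups of $V$. Apply Lemma 3 to $\lambda_HZ$. $\square$

### Proofs of Theorem 3 and Corollary 1

**Impossibility.** By Lemma 2(a), (4) and Proposition 2(a), w.h.p. every group of size $m_k\ge s_0$ in a level with slope $\lambda$ satisfies

$$\|g_k\|^2\le(\gamma+\varepsilon)\lambda^2m_k^2.\tag{10}$$

If $\alpha<2/3$, choose $\gamma+\varepsilon<1$. Two such groups then violate the first inequality in (2). This proves (a).

Put $\Lambda=1+3(\gamma+\varepsilon)$. By (10) and the second inequality in (2), every family of such groups in one level satisfies $M^3\le\Lambda\sum_km_k^3$. For $K$ equal groups, this says $K^2\le\Lambda$. Since $\alpha<\alpha_K$ is equivalent to $1+3\gamma<K^2$, part (c) follows.

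For the upper bound in (b), order the groups by increasing size and let $M_k=m_1+\dots+m_k$. Then $M_k^3\le\Lambda m_k^2M_k$, so $M_{k-1}\le(1-\Lambda^{-1/2})M_k$. There are therefore $O(\log m)$ such groups.

**Constructions.** Suppose that all groups of a nonrandom matrix $V$ have size at least $s_0$, and that the vectors (5) satisfy $\|r_k\|^2\le(\gamma-\varepsilon)m_k^2$. Apply Lemma 2(b) with $g_k=\lambda_Hr_k$. Put $q_{ij}=u_{kl}$ between groups and $q_{ij}=(z_i-z_j)/(\lambda_Hm_k)$ within $C_k$. These vectors show that $Z\in\lambda_H\partial\Omega(V)$ and $\rho(C_k)<\lambda_H$. By Lemma 3, the grouping of $V$ is accessible at level $H$. It remains to choose $V$.

For (b), we have $\gamma>1$. Fix an integer $b$ with $(1+3/(b-1))^2<\gamma$. Place $2N$ groups on a line, with sizes $sb,sb^2,\dots,sb^N$ going outward on each side of the origin. Take $N$ as large as $m$ permits, so that $N=\Theta(\log m)$. Divide the remaining tasks as evenly as possible between the two outermost groups. Indexing the groups outward on either side, we have

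$$\|r_k\|\le m_k+2\sum_{l<k}m_l+1\le\Big(1+\frac3{b-1}\Big)m_k.$$

For (d), write $K=2^N$ and identify the prescribed sets with the leaves of a complete binary tree. Assign orthonormal vectors to its internal nodes. For a leaf $k$, let $e_{k,h}$ be the vector of its ancestor at depth $h-1$, with sign $+$ or $-$ according to which child contains $k$. Give the tasks of leaf $k$ the column $\sum_h\tau^he_{k,h}$. As $\tau\downarrow0$,

$$r_k\to s\sum_{h=1}^N2^{N-h}e_{k,h},\qquad\frac{\|r_k\|^2}{s^2}\to\frac{K^2-1}3<\gamma.$$

A small fixed $\tau$ therefore suffices. $\square$

**Proof of Corollary 1.** By Theorem 1, the matrix of Proposition 1 satisfies $Z\in\lambda\partial\Omega(W)$, where $\lambda=\lambda_H$. Suppose that the stated sets exist. Form $V$ by replacing the columns of each set by one representative. Each unit vector between different sets changes by at most $4\varepsilon$. Keeping the $q_{ij}$ within the sets, we obtain $Z'\in\lambda\partial\Omega(V)$ with $\|z_i-z_i'\|\le4\varepsilon K\lambda s$.

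Apply (2) and (4) to $Z'$, and then return to $Z$. One of the sets $C$ satisfies

$$\|\bar z_C\|\ge\lambda s\Big(\sqrt{(K^2-1)/3}-4\varepsilon K\Big),\qquad D(C)\le\lambda s(1+8\varepsilon K).$$

Since $\gamma<(K^2-1)/3$, this contradicts Lemma 2(a) for small $\varepsilon$. $\square$

### Proof of Theorem 4

Put $s_h=2^{H-h}s$. The stated threshold corresponds to $\gamma=B$.

**Part (a).** By Theorem 1, each node at depth $h-1$ of the tree is a union of two groups of level $h$. Let $g$ be its mean under $Z$, and let $g'$ and $g''$ be the means of its children. By (2),

$$\tfrac12\big(\|g'\|^2+\|g''\|^2\big)=\|g\|^2+\tfrac14\|g'-g''\|^2\ge\|g\|^2+\lambda_h^2s_h^2.$$

Hence some leaf has a mean of squared norm at least $\sum_h\lambda_h^2s_h^2=B\lambda_H^2s^2$. This contradicts (10) when $\gamma+\varepsilon<B$.

**Part (b).** Choose $\eta>1$ with $\eta^2B<\gamma$ and $\eta\lambda_{h+1}<\lambda_h$ for all $h<H$. With $e_{k,h}$ defined as above for the prescribed tree, put

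$$g_k=\eta\sum_{h=1}^H\lambda_hs_he_{k,h}.$$

By Lemma 2(b), w.h.p. some admissible $Z$ has these leaf means and has leaf diameters below $\lambda_Hs$. Its columns sum to zero. Since $\psi_h'$ is unbounded, $\Omega_h-\langle Z,\cdot\rangle$ is coercive modulo translations and has a minimizer $W_h$. By Proposition 1, $(W_1,\dots,W_H)$ is accessible.

It remains to identify its groups. For $i$ in leaf $k$, put $q_{ij}=(z_i-z_j)/s$ if $j$ is in the same leaf. Put $q_{ij}=\eta\lambda_le_{k,l}$ if $i$ and $j$ are first separated at depth $l$. Then $q_{ij}=-q_{ji}$ and $z_i=\sum_jq_{ij}$.

Let $C$ be a node at depth $h$. The terms with $j\notin C$ are the same for all $i\in C$, and the other terms have norm below $\lambda_h$. So $\rho(C)<\lambda_h$. By Proposition 2(b), each group $U$ of $W_h$ is a union of nodes at depth $h$.

Suppose that $U$ contains more than one of them. The deepest node containing $U$ has children at some depth $l\le h$, and these split $U$ into nonempty unions of leaves $U'$ and $U''$. Along the vector of that node, $\bar z_{U'}$ and $\bar z_{U''}$ differ by $2\eta\lambda_ls_l$. Since $|U|\le2s_l$, inequality (4) gives $\rho(U)\ge\eta\lambda_l>\lambda_h$. This contradicts Proposition 2(a). The groups of $W_h$ are therefore exactly the nodes at depth $h$. $\square$

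## References

Caruana, R. 1997. Multitask learning. *Machine Learning* 28(1):41–75.

Chiquet, J.; Gutierrez, P.; and Rigaill, G. 2017. Fast tree inference with weighted fusion penalties. *Journal of Computational and Graphical Statistics* 26(1).

Collins, B., and Śniady, P. 2006. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics* 264.

Dunlap, A., and Mourrat, J.-C. 2024. Sum-of-norms clustering does not separate nearby balls. *Journal of Machine Learning Research* 25.

Everink, J. M.; Dong, Y.; and Andersen, M. S. 2024. The geometry and well-posedness of sparse regularized linear regression. arXiv:2409.03461.

Gordon, Y. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*.

Graczyk, P.; Schneider, U.; Skalski, T.; and Tardivel, P. 2023. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158.

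Han, L., and Zhang, Y. 2015a. Learning multi-level task groups in multi-task learning. In *AAAI Conference on Artificial Intelligence*.

Han, L., and Zhang, Y. 2015b. Learning tree structure in multi-task learning. In *ACM SIGKDD Conference on Knowledge Discovery and Data Mining*.

Hand, P., and Joshi, B. 2018. A convex program for mixed linear regression with a recovery guarantee for well-separated data. *Information and Inference* 7(3).

Jacob, L.; Bach, F.; and Vert, J.-P. 2008. Clustered multi-task learning: A convex formulation. In *Advances in Neural Information Processing Systems*.

Lehner, F. 1999. Computing norms of free operators with matrix coefficients. *American Journal of Mathematics* 121(3).

Li, X., and Li, Z. 2026. Multitask regression with pairwise fusion. arXiv:2609.27280.

Nguyen, C. H., and Mamitsuka, H. 2021. On convex clustering solutions. arXiv preprint.

Nica, A., and Speicher, R. 2006. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

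Schneider, U., and Tardivel, P. 2022. The geometry of uniqueness, sparsity and clustering in penalized estimation. *Journal of Machine Learning Research* 23.

Sepehri, A., and Harris, N. 2017. The accessible lasso models. *Statistics* 51(4).

Voiculescu, D. 1991. Limit laws for random matrices and free products. *Inventiones Mathematicae* 104.
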